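# The Distortion of Preference Feedback in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) agents are often trained on pairwise comparisons collected from many users. When the users disagree, comparisons do not identify their average reward, and some welfare is lost however much data is gathered. The unavoidable multiplicative loss is called the *distortion*. For Bradley–Terry users with inverse temperature $\beta$, it is known to be about $\beta/2$ in the worst environment when each user answers one question. We determine it, up to a universal constant, for every environment and every number $n$ of questions per user. It is the cost of covering any $\lceil\beta/\log(1+n)\rceil$ policies by a single policy. The proof adapts the long-shot rewards that link reward lookahead to coverability. For the worst environment we also find the leading constant: as $n$ grows, the distortion is $(1+o(1))\max\{1,\beta/(2\log n)\}$. As an application, the optimal distortion under a $\chi^2$ constraint is of order $\sqrt\beta$, while that of Nash learning is of order $\beta$.

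## 1 Introduction

In preference-based reinforcement learning (Christiano et al., 2017), the agent does not observe rewards. It shows pairs of behaviors to people, records which one they prefer, and chooses a policy from the answers. Most analyses assume that all answers come from one reward function. In practice they come from many users, each of whom has their own reward and answers only a few questions.

A basic goal is then to maximize the average reward of the users. Comparisons do not suffice for this, because they barely separate a strong preference from an overwhelming one. Gölz, Haghtalab and Yang (2025) measured the loss by the *distortion*, the worst-case ratio between the optimal welfare and the welfare of the learned policy. They proved that Nash learning (Munos et al., 2024) has distortion at most $(\frac12+o(1))\beta$. Their matching lower bound uses a decision among many freely selectable alternatives, and it applies to all methods only when each user answers a single question. This leaves open what can be achieved in a given environment, and how much further questions help.

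To see why the environment matters, consider a navigation service that chooses a route for a diverse group of drivers. If there are two routes, a coin flip secures half of the optimal welfare without any feedback. If there are thousands of disjoint routes, such hedging is useless. Most problems lie in between: routes share roads, transitions are random, and the policy may have to stay close to a reference.

In this paper, we characterize the optimal distortion across this range. Our contributions are as follows. **(i)** We show that in every environment, the distortion is within a constant factor of the *$k$-policy coverability* at $k=\lceil\beta/\log(1+n)\rceil$. In the noiseless limit, it equals the coverability coefficient. **(ii)** We find the distortion of the worst environment for every $n$, with an asymptotically sharp constant and no restriction on the learning rule. **(iii)** We extend the bounds to comparisons between $L$-step segments. **(iv)** We evaluate the distortion of several environments and show that a planning oracle alone cannot attain it efficiently.

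**Related Work.** Our starting point is the work of Merlis, Baudry and Perchet (2024) on agents that see rewards in advance. They showed that *long-shot* rewards, which are large and rarely realized, maximize the value of this information. By a minimax argument, they then identified the worst-case gain with the coverability coefficient of Xie et al. (2023). We use both steps, with users in the role of reward realizations. Their setting has no preference feedback. Other relaxations of coverability were introduced for exploration by Amortila et al. (2024).

Distortion originates in voting (Procaccia and Rosenschein, 2006). With exact rankings of $N$ alternatives and normalized utilities, its optimal value is $\Theta(\sqrt N)$ (Boutilier et al., 2015; Ebadian et al., 2022), and Ge et al. (2025) give analogous bounds for linear utilities. Alamdari et al. (2024) adapt voting rules to Markov decision processes, with fairness guarantees. Siththaranjan et al. (2024) show that fitting one reward to heterogeneous users implements the Borda rule. The closest work is that of Gölz et al. (2025), whose model we adopt. For several questions per user, their lower bound is restricted to rules that satisfy a Condorcet-loser condition. Our upper bound for the worst environment is their linearization and equilibrium argument, applied to a new score.

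We also use two classical tools: greedy covering (Nemhauser et al., 1978), and moment matching with Chebyshev polynomials, as in functional estimation (Wu and Yang, 2019).

## 2 Preliminaries

An *environment* consists of a finite set $\mathcal X$ of *items* and a nonempty compact convex set $\mathcal K\subset\mathbb R_+^{\mathcal X}$, whose elements all have the same total mass $M>0$. We call these elements *policies*. For a reward $r\in\mathbb R_+^{\mathcal X}$, the value of $d\in\mathcal K$ is $\langle d,r\rangle$, and $V^*(r)=\max_{d\in\mathcal K}\langle d,r\rangle$. The environment is known. Three cases are of main interest.

- **Markov rewards.** In a finite Markov decision process (MDP) with horizon $H$, the items are the reachable triples $(h,s,a)$, and $\mathcal K$ is the polytope of occupancy measures (Altman, 1999).
- **Trajectory rewards.** The items are whole trajectories, and $\mathcal K$ is the set of their laws under history-dependent policies.
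- **Constrained alignment.** The items are responses, and $\mathcal K$ is a divergence ball around a reference distribution.

Inequalities, maxima and positive parts of vectors are taken coordinatewise. Logarithms are natural, and the constants in $O,\Omega,\Theta$ are universal.

### 2.1 Users, Comparisons and Distortion

A *population* is a distribution over rewards $r\in[0,1]^{\mathcal X}$, and $\bar r$ denotes its mean. Let $\sigma(z)=1/(1+e^{-z})$ and fix $\beta>0$. When asked to compare $x$ with $y$, a user with reward $r$ prefers $x$ with probability $\sigma(\beta(r(x)-r(y)))$. The answers are independent given $r$, and each user answers $n\ge1$ questions.

**Definition 1.** The *profile* of a population specifies, for every list of $n$ questions (repetitions allowed), the law of the answers of a random user. A *rule* maps each profile to a policy $p\in\mathcal K$. It has distortion at most $D$ if $V^*(\bar r)\le D\langle p,\bar r\rangle$ for every population. We write $\mathrm{Dist}(\mathcal K)$ for the infimum of such $D$ over all rules.

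**Remark 1.** The profile determines the law of the answers to every adaptive questionnaire. Moreover, a random policy can be replaced by its mean. Our lower bounds therefore hold for adaptive, randomized learners with any number of users.

### 2.2 Coverability of $k$ Policies

**Definition 2.** The *$k$-policy coverability* of $\mathcal K$ is
$$C_k=\sup_{d^1,\dots,d^k\in\mathcal K}\ \min\Big\{c:\ \max_{j\le k}d^j\le c\,p\ \text{ for some }p\in\mathcal K\Big\}.$$

The sequence $C_k$ is nondecreasing. Averaging the policies, or the covers of $j$ groups of policies, gives
$$1\le C_k\le k,\qquad C_{jk}\le j\,C_k. \tag{1}$$
The coverability coefficient $C_{\rm cov}$ is the least $c$ for which one $p\in\mathcal K$ satisfies $d\le cp$ for all $d\in\mathcal K$. We have $C_k\le C_{\rm cov}$. Equality holds for $k\ge|\mathcal X|$, since we can take one maximizer for each item.

**Proposition 1** (proved in Appendix D). *For every $k$,*
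$$C_k=\sup\frac{\sum_{j=1}^kV^*(r^j)}{V^*\big(\sum_{j=1}^kr^j\big)},$$
*where the supremum is over nonnegative rewards for which the denominator is positive. It is unchanged if the rewards are required to have disjoint supports.*

**Interpretation: lookahead through a small signal.** Suppose that before acting, an agent sees a signal $Y\in\{1,\dots,k\}$ about a random reward $R$, and put $r^j=\mathbb E[R\,\mathbb 1\{Y=j\}]$. The numerator above is the value of this agent, and the denominator is the value without the signal. Thus $C_k$ is the largest possible gain from $\log_2k$ bits of reward lookahead. For large $k$, this is the full-lookahead gain found by Merlis et al. (2024).

## 3 Distortion of Item Comparisons

We begin with the populations that are hardest to serve. Under long-shot rewards, an episode rarely contains more than one rewarding item. The corresponding user cares about a single item.

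**Definition 3.** Let $f$ be a distribution on $\mathcal X$, let $B\subseteq\mathcal X$, and let $\nu_0,\nu_1$ be distributions on $[0,1]$. A user of the *long-shot population* $LS(f,B)$ draws an item $x\sim f$. They then draw a stake $t\sim\nu_1$ if $x\in B$, and $t\sim\nu_0$ otherwise. Their reward is $t$ at $x$ and zero elsewhere.

A user whose stake is a large multiple of $\log(1+n)/\beta$ already favors their item in all $n$ answers with high probability. Raising the stake to $1$ is then almost invisible, yet it multiplies their contribution to the welfare by a factor of order
$$k^*=\Big\lceil\frac{\beta}{\log(1+n)}\Big\rceil .$$
Our bounds use two precise versions of this number:
$$\kappa_-=\max\Big\{1,\frac{\beta}{\Lambda_n}\Big\},\qquad \Lambda_n=2\cosh\Big(\frac1{\log(en)}\Big)\log\big(4n\log(en)\big),$$
$$\kappa_+=\frac{\max\{\beta,z_n\}}{z_n-1},\qquad z_n=2\log\Big\lfloor\frac{n+3}2\Big\rfloor .$$
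Each of $\Lambda_n$, $z_n$ and $z_n-1$ is $\Theta(\log(1+n))$, and is $(2+o(1))\log n$ as $n\to\infty$. In particular, $\kappa_\pm=\Theta(k^*)$.

**Theorem 1** (Distortion of item comparisons; proved in Appendix A). *Let $\beta>0$ and $n\ge1$.*

***Every environment:*** $\ \frac12C_{\lceil\kappa_-\rceil}\le\mathrm{Dist}(\mathcal K)\le6\,C_{\lceil\kappa_+\rceil}$. *Consequently,*
$$\mathrm{Dist}(\mathcal K)=\Theta\big(C_{k^*}\big).$$

***Noiseless limit:*** $\ \mathrm{Dist}(\mathcal K)\le C_{\rm cov}$, *and* $\mathrm{Dist}(\mathcal K)\to C_{\rm cov}$ *as $\beta\to\infty$ with $n$ fixed.*

***Worst-case environments:*** $\ \kappa_-\le\sup_{\mathcal K}\mathrm{Dist}(\mathcal K)\le\kappa_+$. *Consequently, as $n\to\infty$, uniformly in $\beta$,*
$$\sup_{\mathcal K}\mathrm{Dist}(\mathcal K)=(1+o(1))\max\Big\{1,\frac\beta{2\log n}\Big\}.$$

*Proof sketch.* **Part I.** For the lower bound, we construct stake distributions whose means differ by a factor of $\kappa_-$ but which induce exactly the same law of $n$ answers. The profile of $LS(f,B)$ is then independent of $B$. We let $B$ be the support of one of the $k$ rewards in Proposition 1. The optimal policy knows which one, like an agent with lookahead, while the rule does not.

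For the upper bound, a polynomial score of the answers locates $\bar r$ within a factor of $\kappa_+$, up to an unknown constant shift. We greedily select $O(\kappa_+)$ policies that cover most of the potential reward, and then play one policy that covers them all.

**Part II.** When $\kappa_-$ is much larger than $|\mathcal X|$, the lower bound can use a separate reward for every item.

**Part III.** The lower bound comes from a bandit with many arms. The upper bound comes from an equilibrium of the game whose payoff is the score. ∎

Theorem 1 separates the feedback from the environment. The noise level and the number of questions matter only through $k^*$, and the environment matters only through the sequence $C_k$. The information that comparisons fail to reveal is worth as much as $\log_2k^*$ bits of lookahead. Further questions help slowly: for large $\beta$, reaching a fixed distortion $D>1$ in all environments takes $e^{(1+o(1))\beta/(2D)}$ questions per user.

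## 4 Distortion of Multi-Step Comparisons

Theorem 1 covers Markov rewards with single-step comparisons, and arbitrary trajectory rewards with trajectory comparisons. We now consider Markov rewards when users only see longer clips.

Let $L$ divide $H$. A *segment* is the part of a feasible trajectory in steps $(i-1)L+1,\dots,iL$, for some $i$. Users compare segments $\omega$ by the Bradley–Terry model applied to $R(\omega)=\sum_{x\in\omega}r(x)$. We denote the optimal distortion by $\mathrm{Dist}^L$, while $C_k$ still refers to state-action occupancies.

**Theorem 2** (Distortion of multi-step comparisons; proved in Appendix B).

***Every MDP:*** $\ \frac12C_{\lceil\kappa_-\rceil}\le\mathrm{Dist}^L\le6\,C_{\lceil\kappa_+L\rceil}$. *If $\beta\ge\log(1+n)$, then for every $A$ there are two MDPs with $C_k=\min\{k,A\}$ for all $k$, one with $\mathrm{Dist}^L=\Theta(C_{k^*})$ and one with $\mathrm{Dist}^L=\Theta(C_{k^*L})$.*

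***Worst-case environments:*** *The supremum of $\mathrm{Dist}^L$ over all MDPs is $\Theta(\lceil\beta L/\log(1+n)\rceil)$. As $n\to\infty$, it is $(1+o(1))\max\{1,\beta L/(2\log n)\}$.*

*Proof sketch.* Long-shot populations remain indistinguishable under segment comparisons. For the upper bound, we estimate the reward of a step by the least score of a segment that contains it. This overcounts the return by a factor of at most $L$, which we offset by covering $L$ times more policies. ∎

For a given MDP, Theorem 2 leaves a gap of up to order $L$. Its two examples show that no bound in terms of the sequence $C_k$ alone can close this gap.

## 5 Examples

We now evaluate the distortion in several settings. The calculations are in Appendix C.

**Deterministic MDPs.** Suppose that the transitions and the initial state are deterministic. Let the *width* $w$ be the largest number of triples $(h,s,a)$ of which no two lie on one trajectory. Then $C_k=\min\{k,w\}$, and so
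$$\mathrm{Dist}=\Theta\big(\min\{k^*,w\}\big).$$
The number of trajectories plays no role.

**Rényi constraints.** Let $\rho$ be uniform on $N$ items, with $N$ a multiple of $2k^*$. For $\alpha>1$ and $b\ge2$, let $\mathcal K$ contain the distributions $d$ with $\|d/\rho\|_{L^\alpha(\rho)}\le b$. Then
$$\mathrm{Dist}=\Theta\big(\min\{k^*,\ b\,(k^*)^{1/\alpha}\}\big).$$
The case $\alpha=2$ is a constraint on the $\chi^2$ divergence, which was proposed as a regularizer by Huang et al. (2025). With $\alpha=b=2$, $n=1$ and $\beta\ge1$, the optimal distortion is $\Theta(\sqrt\beta)$, whereas Nash learning over the same set has distortion at least $\beta/2$. A minimax optimal method can thus be polynomially suboptimal on a natural policy class.

**KL constraints.** If $\mathcal K$ is a KL ball of any fixed positive radius around $\rho$, then $C_k\to k$ as $N\to\infty$. On a large response space the distortion is therefore $\Theta(k^*)$, the same order as without a constraint.

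**Planning oracles.** The greedy step of our rule maximizes a convex function over $\mathcal K$. This cannot be replaced by a small number of calls to a *planning oracle*, which returns a maximizer of a given linear function over $\mathcal K$.

**Proposition 2.** *Let $k^*\ge2$. There is $c>0$, depending only on $k^*$, such that for infinitely many $N$ there is a family of environments on $N$ items with the following properties. Each has $\mathrm{Dist}=O(1)$. However, any rule that accesses the environment only through $e^{cN}$ calls to a planning oracle has distortion $\Omega(k^*)$ on one of them.*

**Exact rankings with normalized rewards.** The classical voting model assumes that every user has $V^*(r)=1$ and reports their exact ranking of all trajectories. This normalization excludes the low-stake users of Definition 3. In every deterministic MDP, the optimal distortion in that model is $\Theta(\sqrt{C_{\rm cov}})$, compared with $C_{\rm cov}$ in the noiseless limit of Theorem 1.

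## 6 Conclusions and Future Work

We characterized the welfare lost by learning from the comparisons of heterogeneous users. Up to a universal constant, it is the gain from a lookahead signal with $\lceil\beta/\log(1+n)\rceil$ values, which equals the coverability of that many policies.

Several questions remain. Proposition 2 concerns oracle access, and we do not know whether the optimal distortion can be attained in polynomial time in an explicitly given MDP. We also did not optimize the number of users. Finally, a characterization of $\mathrm{Dist}^L$ for each MDP must account for how well segments isolate single steps.

## A Proofs for Item Comparisons

We prove Theorem 1 using Lemmas 1–3 of Appendix D.

**Every environment – lower bound.** Let $\nu_0,\nu_1$ be the distributions of Lemma 1. Their means satisfy $a_1>0$ and $a_0\le a_1/\kappa_-$.

Consider a user with item $x$ and stake $t$. Each possible answer to a question has probability $\sigma(\beta t)$, $1-\sigma(\beta t)$ or $\frac12$. Hence the probability of any string of $n$ answers is a polynomial of degree at most $n$ in $\sigma(\beta t)$. By Lemma 1, its expectation is the same under $\nu_0$ and $\nu_1$. So the profile of $LS(f,B)$ does not depend on $B$.

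Let $r^1,\dots,r^k\ge0$ have disjoint supports $B_1,\dots,B_k$. Put $f=\sum_jr^j$, suppose that $V^*(f)>0$, and rescale so that $f$ is a distribution. The mean reward of $LS(f,B_j)$ is
$$\bar r^j=a_1r^j+a_0(f-r^j).$$
A rule outputs the same policy $p$ for all $k$ of these populations. If its distortion is at most $D$, then
$$a_1\sum_jV^*(r^j)\le\sum_jV^*(\bar r^j)\le D\sum_j\langle p,\bar r^j\rangle=D\big(a_1+(k-1)a_0\big)\langle p,f\rangle .$$
Since $\langle p,f\rangle\le V^*(f)$, Proposition 1 gives
$$\mathrm{Dist}(\mathcal K)\ge\frac{C_k}{1+(k-1)/\kappa_-}\qquad\text{for every }k. \tag{2}$$
For $k=\lceil\kappa_-\rceil$, the denominator is at most $2$.

**Every environment – upper bound.** Let $\psi$ be the function of Lemma 2. For all $u,v\ge0$,
$$\frac{\min\{u,1\}}{\kappa_+}-v\ \le\ \frac{\psi(\beta(u-v))}\beta\ \le\ u. \tag{3}$$
Indeed, $\psi$ is nondecreasing and 1-Lipschitz, so $\psi(\beta u)-\beta v\le\psi(\beta(u-v))\le\psi(\beta u)$. In addition, $\beta\min\{u,1\}/\kappa_+\le\psi(\beta u)\le\beta u$.

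Define the score
$$W(x,y)=\tfrac1\beta\,\mathbb E\big[\psi\big(\beta(r(x)-r(y))\big)\big].$$
For $j\le n$, the moment $\mathbb E[\sigma(\beta(r(x)-r(y)))^j]$ is the probability that $j$ repetitions of the question all favor $x$. Since $\psi$ is a polynomial of degree at most $n$ in $\sigma$, the profile determines $W$. Since $\psi$ is odd, $W$ is skew-symmetric. Taking expectations in (3) gives
$$\bar r(x)/\kappa_+-\bar r(y)\le W(x,y)\le\bar r(x). \tag{4}$$

Let $g(x)=\max_yW(x,y)$, which the rule knows, and let $m=\min_y\bar r(y)$, which it does not. By (4) and $W(x,x)=0$,
$$0\le g\le\bar r\le\kappa_+(g+m\mathbf 1).$$
The rule outputs the policy $p$ that Lemma 3 provides for $g$ and $k=\lceil\kappa_+\rceil$. Since $g+m\mathbf 1\le2\bar r$,
$$V^*(\bar r)\le C_{2k}\Big(1+\frac{2\kappa_+}k\Big)\langle p,\bar r\rangle\le6\,C_k\langle p,\bar r\rangle,$$
where the last step uses (1). Finally, $\kappa_\pm=\Theta(k^*)$, so (1) and monotonicity give $C_{\lceil\kappa_\pm\rceil}=\Theta(C_{k^*})$.

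**Noiseless limit.** The policy that attains $C_{\rm cov}$ has distortion at most $C_{\rm cov}$ without using any feedback. Conversely, apply (2) with $k=|\mathcal X|$, and note that $\kappa_-\to\infty$ as $\beta\to\infty$.

**Worst-case environments.** If $\mathcal K$ is the simplex on $k$ items, then $C_k=k$. As $k\to\infty$, the right side of (2) tends to $\kappa_-$.

For the upper bound, fix any $\mathcal K$. The bilinear game $d^\top Wp$ on $\mathcal K\times\mathcal K$ is skew-symmetric. By the minimax theorem, some $p\in\mathcal K$ therefore satisfies $d^\top Wp\le0$ for all $d\in\mathcal K$. By (4),
$$0\ge d^\top Wp\ge M\big(\langle d,\bar r\rangle/\kappa_+-\langle p,\bar r\rangle\big).$$
The rule that outputs $p$ has distortion at most $\kappa_+$. ∎

**Remark 2.** The covering rule tolerates estimation error. Suppose that $|\widehat W-W|\le\varepsilon$ entrywise, and use $\hat g(x)=(\max_y\widehat W(x,y)-\varepsilon)_+$. Then $\hat g\le\bar r\le\kappa_+(\hat g+(m+2\varepsilon)\mathbf 1)$. Lemma 3 gives $V^*(\bar r)\le C_{\lceil\kappa_+\rceil}\big(6\langle p,\bar r\rangle+4\varepsilon M\big)$.

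## B Proofs for Multi-Step Comparisons

**Every MDP – lower bound.** A segment contains a given triple at most once. For a long-shot user, the difference between two segment rewards is therefore $0$ or $\pm t$. The proof of (2) applies unchanged.

**Every MDP – upper bound.** Define $W(\omega,\omega')$ as in Appendix A, with $R$ in place of $r$, and write $\bar R=\mathbb ER$. For $x\in\omega$ we have $\min\{R(\omega),1\}\ge r(x)$. Hence (3) gives
$$\bar r(x)/\kappa_+-\bar R(\omega')\le W(\omega,\omega')\le\bar R(\omega).$$
Let $g(x)=\min_{\omega\ni x}\max_{\omega'}W(\omega,\omega')$ and $m=\min_\omega\bar R(\omega)$. Then $g\ge0$ and $\bar r\le\kappa_+(g+m\mathbf 1)$. Moreover, $g(x)+m\le2\bar R(\omega)$ whenever $x\in\omega$.

Sum the last inequality over the steps of a trajectory. Each of its segments is counted $L$ times. Taking expectations gives
$$\langle d,g+m\mathbf 1\rangle\le2L\langle d,\bar r\rangle\qquad\text{for all }d\in\mathcal K .$$
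Lemma 3 with $k=\lceil\kappa_+L\rceil$ now yields $V^*(\bar r)\le3C_{2k}\langle p,\bar r\rangle\le6C_k\langle p,\bar r\rangle$.

**The two examples.** First, take an MDP with one state and $A$ actions. Comparing two segments that differ in one step is the same as comparing two actions at that step. We may therefore apply the rule of Theorem 1 to each step separately. Values add over steps, so $\mathrm{Dist}^L=O(\min\{k^*,A\})$, which matches the lower bound.

Second, let $H=L$, and let the first action select one of $A$ disjoint paths, with no later choices. The vector of normalized returns $R/L$ is an arbitrary element of $[0,1]^A$. The problem is thus an $A$-armed bandit with parameter $\beta L$, and Theorem 1 gives
$$\mathrm{Dist}^L=\Theta\big(\min\{\lceil\beta L/\log(1+n)\rceil,A\}\big).$$
For $\beta\ge\log(1+n)$, this is $\Theta(\min\{k^*L,A\})$. Both MDPs are deterministic with width $A$, so $C_k=\min\{k,A\}$ by Appendix C.1.

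**Worst-case environments.** Letting $A\to\infty$ in the second example gives the lower bound $\kappa_-$, evaluated at $\beta L$.

For the upper bound, treat segments as items with rewards $R/L\in[0,1]$. Their occupancies under history-dependent policies form a compact convex set with total mass $H/L$. Theorem 1 gives a policy with distortion at most $\kappa_+$, evaluated at $\beta L$. Some Markov policy has the same state-action occupancy (Altman, 1999), and hence the same value. ∎

## C Analyzing the Distortion of Specific Environments

### C.1 Deterministic MDPs

Write $x\prec y$ if some trajectory visits $x$ and later $y$. Trajectories can be concatenated at a common triple, so this is a partial order and every chain lies on one trajectory.

By Dilworth's theorem, $w$ trajectories cover $\mathcal X$. Their uniform mixture visits each item with probability at least $1/w$, so $C_k\le\min\{k,w\}$. Conversely, take the indicators of $\min\{k,w\}$ pairwise incomparable items. Each has optimal value $1$, and so does their sum. Proposition 1 gives $C_k\ge\min\{k,w\}$. In particular, $C_{\rm cov}=w$.

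### C.2 Divergence Constraints

**Rényi balls.** Write $\|d\|=\|d/\rho\|_{L^\alpha(\rho)}$, which is at least the total mass of $d$. For $d^1,\dots,d^k\in\mathcal K$, the vector $c=\max_jd^j$ satisfies $\|c\|^\alpha\le\sum_j\|d^j\|^\alpha\le kb^\alpha$. Thus $c'=c/(bk^{1/\alpha})$ has norm and mass at most $1$. Add a multiple of $\rho$ to $c'$ to obtain a distribution $p$. Then $\|p\|\le2\le b$, so $p\in\mathcal K$ and
$$C_k\le\min\{k,\ bk^{1/\alpha}\}. \tag{5}$$

For $k$ dividing $N$, split $\mathcal X$ into equal parts $B_1,\dots,B_k$. Put $\gamma=\min\{1,(b-1)k^{1/\alpha-1}\}$. The distribution $(1-\gamma)\rho+\gamma\rho(\cdot\mid B_j)$ has norm at most $1+\gamma k^{1-1/\alpha}\le b$. Hence $V^*(\mathbf 1_{B_j})\ge\gamma$, while $V^*(\mathbf 1)=1$. Proposition 1 gives $C_k\ge k\gamma\ge\frac12\min\{k,bk^{1/\alpha}\}$.

**Nash learning.** This method outputs an equilibrium of the win-rate game over $\mathcal K$. Split $\mathcal X$ into halves $B_1,B_2$. The uniform distribution on either half lies in $\mathcal K$. Let a fraction $1-\eta$ of the users have reward $\varepsilon\mathbf 1_{B_1}$, and let the rest have reward $\mathbf 1_{B_2}$. Suppose that
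$$(1-\eta)\tanh(\beta\varepsilon/2)>\eta\tanh(\beta/2).$$
Then the winning margin of $d$ over $p$ is a positive multiple of $d(B_1)-p(B_1)$, so every equilibrium is supported on $B_1$. Its welfare is $(1-\eta)\varepsilon$, while the optimum is at least $\eta$. Let $\eta$ approach its largest permitted value, and then let $\varepsilon\to0$. The ratio $\eta/((1-\eta)\varepsilon)$ tends to $(\beta/2)\coth(\beta/2)\ge\beta/2$.

**KL balls.** Let $\tau>0$ be the radius. The largest mass $\gamma$ that a policy can put on a set of small reference mass $\delta$ solves $\mathrm{kl}(\gamma,\delta)=\tau$, where $\mathrm{kl}$ is the binary relative entropy. Hence $\gamma\sim\tau/\log(1/\delta)$ as $\delta\to0$. For fixed $k$, the indicator of one item and the indicator of $k$ items thus both have optimal value $(1+o(1))\tau/\log N$. Proposition 1 gives $C_k\to k$.

### C.3 Planning Oracles

*Proof of Proposition 2.* Let $k=k^*$ and $\alpha=\lceil\log_2k\rceil+1$, and let $N$ be a multiple of $k^\alpha$. Let $\mathcal K_0$ be the Rényi ball with $b=2$. For a set $S$ of $N/k$ items, let $u_S$ be uniform on $S$, and let $\mathcal K_S$ be the convex hull of $\mathcal K_0\cup\{u_S\}$.

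Every element of $\mathcal K_S$ is at most $u_S$ plus an element of $\mathcal K_0$. By (5), $C_k(\mathcal K_S)\le1+2k^{1/\alpha}\le5$. Theorem 1 gives $\mathrm{Dist}(\mathcal K_S)=O(1)$.

**One call rarely reveals $S$.** Let $S$ be uniformly random and fix a query $v\in\mathbb R^N$. Sort the items by decreasing $v$, let $T_j$ contain the first $j$ of them, and put $j_0=N/k^\alpha$. Let $q$ put mass $k/N$ on each of the first $j_0$ items, and then mass $2/N$ on each following item until the total reaches $1$. Then
$$\|q\|^\alpha=\sum_xq(x)\,(Nq(x))^{\alpha-1}\le1+2^{\alpha-1}\le2^\alpha,$$
so $q\in\mathcal K_0$.

The Chernoff bound holds for sampling without replacement (Hoeffding, 1963). Except with probability $\delta_N=N\exp(-N/(3k^{\alpha+1}))$, we therefore have $|S\cap T_j|\le2j/k$ for all $j>j_0$. On this event, $u_S(T_j)\le\min\{1,2j/N\}\le q(T_j)$ for $j>j_0$. For $j\le j_0$, we always have $u_S(T_j)\le jk/N=q(T_j)$. Summation by parts gives $\langle u_S,v\rangle\le\langle q,v\rangle$. So the oracle for $\mathcal K_S$ may return the same answer as a fixed oracle for $\mathcal K_0$, and we let it do so whenever possible.

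**The rule cannot find $S$.** Use the population $LS(\rho,S)$, whose profile does not depend on $S$. Its mean reward is proportional to $a_1\mathbf 1_S+a_0\mathbf 1_{S^c}$. On this scale, the optimal value is at least $a_1$, and a distribution $p$ has value at most $a_1p(S)+a_0$.

Run the rule with the oracle for $\mathcal K_0$. Its queries and output are independent of $S$, so its output has expected mass $1/k$ on $S$. With $c=1/(4k^{\alpha+1})$ and $N$ large, the run with $\mathcal K_S$ differs from this one with probability at most $e^{cN}\delta_N\le1/k$. Hence, for some $S$, the output has expected mass at most $2/k$ on $S$. The distortion on $\mathcal K_S$ is then at least $(2/k+1/\kappa_-)^{-1}=\Omega(k^*)$. ∎

### C.4 Exact Rankings

**Upper bound.** We follow Ebadian et al. (2022), replacing their uniform lottery by the covering policy. By the stable lottery theorem (Cheng et al., 2020), for any distribution over rankings and any $k$, there is a random set $T$ of at most $k$ alternatives with the following property. For every alternative, a random user strictly prefers it to all of $T$ with probability at most $1/k$.

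Let $p_1$ play a uniform trajectory from $T$. All returns lie in $[0,1]$, so $V^*(\bar r)\le1/k+k\langle p_1,\bar r\rangle$. The covering policy $p_2$ gives every user a value of at least $1/w$. Therefore
$$V^*(\bar r)\le\frac wk\langle p_2,\bar r\rangle+k\langle p_1,\bar r\rangle .$$
A mixture of $p_1$ and $p_2$ thus has distortion at most $w/k+k$, which is $O(\sqrt w)$ for $k=\lceil\sqrt w\rceil$.

**Lower bound.** Assume $w\ge4$, take $w$ incomparable items, and let $k=\lfloor\sqrt w\rfloor$. Each user draws a secondary item uniformly from the first $k$ items, and a favorite uniformly from the other $w-k$. The favorite has reward $1$. In population $j\le k$, the secondary item has reward $\frac12$ if it is item $j$, and a small reward $\varepsilon>0$ otherwise. All other rewards are zero.

The rankings do not depend on $j$, and the optimal welfare is at least $1/(2k)$. Averaged over $j$, any fixed policy has welfare at most $2/w+1/(2k^2)+\varepsilon$. Letting $\varepsilon\to0$ gives a distortion of at least $k/5$.

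## D Auxiliary Lemmas

*Proof of Proposition 1.* Given rewards $r^1,\dots,r^k$, let $d^j$ be optimal for $r^j$, and choose $p\in\mathcal K$ with $\max_jd^j\le C_kp$. Then
$$\sum_jV^*(r^j)\le C_k\Big\langle p,\sum_jr^j\Big\rangle\le C_kV^*\Big(\sum_jr^j\Big).$$

Conversely, fix $d^1,\dots,d^k\in\mathcal K$ and put $c=\max_jd^j$. Lemma 1 of Merlis et al. (2024) states that for any nonempty compact convex $\mathcal K\subset\mathbb R_+^{\mathcal X}$ and any $c\ge0$,
$$\inf_{f\in[0,1]^{\mathcal X}}\frac{V^*(f)}{\langle c,f\rangle}=\max_{p\in\mathcal K}\min_x\frac{p(x)}{c(x)},$$
where division by zero gives $+\infty$. The minimum in Definition 2 therefore equals the supremum of $\langle c,f\rangle/V^*(f)$ over $f$ with $\langle c,f\rangle>0$.

Partition $\mathcal X$ into sets $B_j$ on which $c=d^j$, and let $r^j=f\mathbf 1_{B_j}$. These rewards have disjoint supports and sum to $f$. They also satisfy $\sum_jV^*(r^j)\ge\sum_j\langle d^j,r^j\rangle=\langle c,f\rangle$. ∎

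**Lemma 1** (Indistinguishable stakes). *There are distributions $\nu_0,\nu_1$ on $[0,1]$ under which $\sigma(\beta t)$ has the same first $n$ moments, and whose means satisfy $a_1>0$ and $a_0\le a_1/\kappa_-$.*

*Proof.* If $\beta\le\Lambda_n$, then $\kappa_-=1$ and we take $\nu_0=\nu_1=\delta_1$. Otherwise, put $s=(4n\log(en))^{-2}\le\frac1{16}$, so that
$$\Lambda_n=\cosh(4n\sqrt s)\log(1/s).$$
Let $\xi(t)=1-\sigma(\beta t)$. This function decreases from $\xi(0)=\frac12$ to $\xi(1)<e^{-\beta}<s$.

Let $\phi$ be the affine map with $\phi(s)=1$ and $\phi(\frac12)=-1$. For $j=0,\dots,n$, define $t_j\in[0,1]$ by $\phi(\xi(t_j))=\cos(j\pi/n)$. Since $\xi(t_j)\ge s$, we have $t_j\le\log(1/s)/\beta$. Lagrange interpolation gives weights $\ell_j$ such that
$$Q(\xi(1))=\sum_{j=0}^n\ell_j\,Q(\xi(t_j))\qquad\text{for all polynomials $Q$ of degree at most }n. \tag{6}$$
Taking $Q=1$ shows that $\sum_j\ell_j=1$.

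The point $\xi(1)$ lies outside the interval of the nodes, so the signs of the $\ell_j$ alternate. The Chebyshev polynomial $T_n$ alternates between $\pm1$ at the points $\cos(j\pi/n)$. Taking $Q=T_n\circ\phi$ in (6) therefore gives $\sum_j|\ell_j|=T_n(\phi(\xi(1)))$. Moreover,
$$1\le\phi(\xi(1))\le1+8s\le\cosh(4\sqrt s).$$
Since $T_n(\cosh u)=\cosh(nu)$, we obtain $\sum_j|\ell_j|\le\cosh(4n\sqrt s)$.

Let $Z=\sum_j\ell_j^+=1+\sum_j\ell_j^-$, where $\ell_j^\pm$ are the positive and negative parts, and define
$$\nu_0=\frac1Z\sum_j\ell_j^+\delta_{t_j},\qquad\nu_1=\frac1Z\Big(\delta_1+\sum_j\ell_j^-\delta_{t_j}\Big).$$
The moments agree by (6). Finally, $a_1\ge1/Z\ge1/\cosh(4n\sqrt s)$ and $a_0\le\log(1/s)/\beta$. Hence $a_0/a_1\le\Lambda_n/\beta=1/\kappa_-$. ∎

**Lemma 2** (A polynomial score). *There is an odd, nondecreasing, 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$ such that $\psi(z)$ is a polynomial of degree at most $n$ in $\sigma(z)$, and $\psi(z)\ge z/\kappa_+$ for all $z\in[0,\beta]$.*

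*Proof.* Let $J=\lfloor(n+3)/2\rfloor\ge2$, so that $z_n=2\log J$. Let $Q$ be the polynomial of degree $J-1$ defined by
$$Q(\cos\theta)=\frac{\sin(J\theta)}{J\sin\theta}.$$
Its square is even, is at most $1$ on $[-1,1]$, and equals $1$ at $\pm1$. Define
$$\psi(z)=\int_0^z\big(1-Q(\tanh(u/2))^2\big)\,du .$$
The integrand is even and lies in $[0,1]$, so $\psi$ is odd, nondecreasing and 1-Lipschitz. Substituting $y=\tanh(u/2)=2\sigma(u)-1$ gives
$$\psi(z)=\int_0^{2\sigma(z)-1}\frac{2(1-Q(y)^2)}{1-y^2}\,dy .$$
This integrand is a polynomial of degree $2J-4$. Hence $\psi$ is a polynomial of degree $2J-3\le n$ in $\sigma(z)$.

For $u\ge0$, we have
$$Q(\tanh(u/2))^2\le\frac1{J^2(1-\tanh^2(u/2))}=\frac{\cosh^2(u/2)}{J^2}\le\frac{e^u}{J^2}.$$
For $0\le z\le z_n$, convexity of the exponential then gives $\psi(z)\ge z-(e^z-1)/J^2\ge z-z/z_n$. Using monotonicity for $z>z_n$, we conclude that for all $z\in[0,\beta]$,
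$$\psi(z)\ge\Big(1-\frac1{z_n}\Big)\min\{z,z_n\}\ge\frac{(z_n-1)\,z}{\max\{\beta,z_n\}}=\frac z{\kappa_+}.\qquad∎$$

**Lemma 3** (Hedging with $2k$ policies). *For every $g\in\mathbb R_+^{\mathcal X}$ and $k\ge1$, there is $p\in\mathcal K$ such that for all $m,\kappa\ge0$ and all $r$ with $0\le r\le\kappa(g+m\mathbf 1)$,*
$$V^*(r)\le C_{2k}\Big(\langle p,r\rangle+\frac\kappa k\langle p,g+m\mathbf 1\rangle\Big).$$

*Proof.* Fix $f\ge0$ and set $c^0=0$. For $j\ge1$, let $d^j$ maximize $\langle(d-c^{j-1})_+,f\rangle$ over $d\in\mathcal K$. Call the maximum $\gamma_j$, and set $c^j=\max\{c^{j-1},d^j\}$. The vectors $c^j$ increase, so the $\gamma_j$ are nonincreasing. Also, $\sum_{j\le k}\gamma_j=\langle c^k,f\rangle$. Hence, for every $d\in\mathcal K$,
$$\langle(d-c^k)_+,f\rangle\le\gamma_{k+1}\le\langle c^k,f\rangle/k. \tag{7}$$

Run this procedure once with $f=g$ and once with $f=\mathbf 1$, and let $c$ be the maximum of all $2k$ selected policies. Replacing $c^k$ by the larger vector $c$ preserves the inequality between the two ends of (7), for both choices of $f$. Choose $p\in\mathcal K$ with $c\le C_{2k}\,p$. For every $d\in\mathcal K$, the inequality $d\le c+(d-c)_+$ gives
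$$\langle d,r\rangle\le\langle c,r\rangle+\kappa\langle(d-c)_+,g+m\mathbf 1\rangle\le\langle c,r\rangle+\frac\kappa k\langle c,g+m\mathbf 1\rangle .$$
Substituting $c\le C_{2k}\,p$ and maximizing over $d$ completes the proof. ∎
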